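# Convergence of one-step implicit sampling by moving the starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-step implicit sampler (OSIS) of Pauline et al. (2026) is trained by moving a distribution part of the way towards its own Langevin refinement. For strongly log-concave targets, the idealised iteration converges geometrically. The known proof rests on the Bakry–Émery theorem, the entropy dissipation identity and the Jacobian equation for optimal maps. We prove the same bounds without any of these. A coupling lets us replace the initial law of the diffusion by any other law, at a transport cost. At one point of the geodesic to the target, strong convexity cancels this cost exactly, and the sharp rate follows in one line. The complete argument consists of two short lemmas and never differentiates a density. The same lemmas also yield the convergence theorem under a log-Sobolev inequality.

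## 1 Introduction

**The convergence problem.** An amortised sampler is a generator trained to produce draws from a density $\pi\propto e^{-\mathcal E}$ on $\mathbb R^d$, given only the energy $\mathcal E$. Pauline et al. (2026) train such a generator by matching its output to an MCMC refinement of that output. In their idealised model, each iteration runs Langevin diffusion for a time $h$ and then travels a fraction $\eta$ of the Wasserstein geodesic towards the result. Their main theorem bounds the contraction of this iteration in Wasserstein distance and in KL divergence.

**The existing proof.** At $\eta=1$, the KL bound says that Langevin diffusion contracts relative entropy at the optimal rate, which is a form of the theorem of Bakry & Émery (1985). Pauline et al. obtain this case by quoting the log-Sobolev inequality and the identity equating entropy dissipation with Fisher information. They then treat $\eta<1$ by geodesic convexity. Written out in full, the proof therefore needs three separate theories: functional inequalities, regularity of the Fokker–Planck flow, and second derivatives of transport potentials.

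**Our contributions.** The existing proof discards the quadratic term in the convexity inequality. We show that this term already determines the rate of the diffusion.

1. We derive the sharp KL contraction from a single cancellation (§2.2). This gives a self-contained proof of the main theorem, with its original hypotheses and constants (Theorems 4.1 and 4.2).

Our two lemmas allow negative curvature, so they also apply to targets that are not log-concave.

2. We recover the convergence theorem under a log-Sobolev inequality without quoting the dissipation identity or the Otto–Villani theorem (Theorem 4.3).

## 2 Proposed argument: Starting closer to the target

### 2.1 Preliminaries

**Target and kernel.** Let $\mathcal P_2$ be the set of absolutely continuous probability measures on $\mathbb R^d$ with finite second moment. We use the same letter for a measure and its density. Throughout, $\pi\propto e^{-\mathcal E}$ lies in $\mathcal P_2$, with $\mathcal E\in C^2$ and $\nabla^2\mathcal E\succeq\lambda I$ for some $\lambda\in\mathbb R$. We write $K^h$ for the time-$h$ transition kernel of
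$$
\mathrm dX_t=-\nabla\mathcal E(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t. \tag{1}
$$
As in Pauline et al., the well-posedness of (1) and the invariance $K^h\pi=\pi$ are part of the setting. We abbreviate
$$
H(\mu)=\operatorname{KL}(\mu\,\|\,\pi),\qquad \tau_h=\int_0^h e^{2\lambda t}\,\mathrm dt .
$$

**Geodesics.** The squared distance $\mathcal W_2^2(\mu,\nu)$ is the least value of $\mathbb E|X-Y|^2$ over couplings of $\mu$ and $\nu$. For $\mu,\nu\in\mathcal P_2$, let $T$ be the optimal map from $\mu$ to $\nu$, and put $[\mu,\nu]_s=((1-s)\mathrm{Id}+sT)_\#\mu$ for $s\in[0,1]$. The couplings given by this definition show that
$$
\mathcal W_2(\mu,[\mu,\nu]_s)\le s\,\mathcal W_2(\mu,\nu),\qquad 
\mathcal W_2([\mu,\nu]_s,\nu)\le(1-s)\,\mathcal W_2(\mu,\nu). \tag{2}
$$

### 2.2 Entropy decay by cancellation

**Two lemmas.** Let $\mu,\nu\in\mathcal P_2$ and $h>0$. A Lipschitz change of variables (Lemma A.1) gives
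$$
H([\mu,\nu]_s)\le(1-s)H(\mu)+sH(\nu)-\frac\lambda2s(1-s)\,\mathcal W_2^2(\mu,\nu). \tag{3}
$$
One coupling (Lemma A.2) gives both
$$
\mathcal W_2(K^h\mu,K^h\nu)\le e^{-\lambda h}\,\mathcal W_2(\mu,\nu) \tag{4}
$$
and
$$
H(K^h\mu)\le H(\nu)+\frac{\mathcal W_2^2(\mu,\nu)}{4\tau_h}. \tag{5}
$$

**Choice of starting point.** Inequality (5) lets us treat the diffusion as if it had started from $\nu$, provided that we pay for the transport. The choice $\nu=\mu$ shows only that $H$ does not increase, and the bound for $\nu=\pi$ blows up as $h\to0$. We choose a point in between.

Suppose that $\lambda>0$, and take $\nu=[\mu,\pi]_s$ with $s=1-e^{-2\lambda h}$. Then $2\lambda\tau_h=s/(1-s)$. Since $H(\pi)=0$, inequalities (5), (3) and (2) give
$$
H(K^h\mu)\le(1-s)H(\mu)+\underbrace{\Big(\frac{s^2}{4\tau_h}-\frac\lambda2s(1-s)\Big)}_{=\,0}\mathcal W_2^2(\mu,\pi)=e^{-2\lambda h}H(\mu). \tag{6}
$$
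This line replaces the log-Sobolev inequality, the dissipation identity and Grönwall's lemma. It is an equality when $\pi=\mathcal N(0,I/\lambda)$ and $\mu$ is a translate of $\pi$.

## 3 Connections and related work

**Connection to the original analysis.** The theorems of §4 are due to Pauline et al. (2026). We keep their elementary passage from the diffusion to the OSIS step, by the triangle inequality and convexity. The simplification is in the estimates that this passage needs.

| Estimate | Pauline et al. rely on | This paper uses |
|---|---|---|
| Convexity (3) | Jacobian equation for optimal maps | Area inequality for Lipschitz maps |
| Contraction (4) | von Renesse & Sturm (2005) | The coupling for (5), with no added drift |
| Entropy decay (6) | Bakry–Émery theorem, dissipation identity | Substitution of (3) into (5) |

**Connection to Harnack inequalities.** The coupling in Lemma A.2 is that of Arnaudon et al. (2006). Its last step is a case of the shifted chain rule of Altschuler & Chewi (2023, Theorem 3.1). Inequality (5) itself is known. For $\lambda=0$ it is equation (12) in the arXiv version of Bakry et al. (2015), who build on Bobkov et al. (2001) and combine it with entropy dissipation to prove HWI inequalities. Our contribution is the substitution (6), which we have not found in the literature.

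**Connection to displacement convexity.** Inequality (3) is due to McCann (1997), and pointwise versions appear in Cordero-Erausquin et al. (2001). Optimal maps can be discontinuous, so the Jacobian equation used in the usual proof depends on Alexandrov's theorem. We avoid it by changing variables from the intermediate point, where the maps to both endpoints are Lipschitz. This is the parametrisation of Minty (1962); see also Villani (2009, Chapters 8 and 11).

**Connection to other proofs of entropy decay.** There are short proofs of the log-Sobolev inequality, such as that of Cordero-Erausquin (2002). To reach (6) from them, one must still justify differentiating the entropy along the flow. The closest alternative is the coupling proof of Caputo & Salez (2024, Theorem 6). It applies a general theorem that passes from Lipschitz contraction to variance contraction and then to entropy contraction, using the adjoint kernel and a smoothing property.

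To analyse OSIS, each of these routes is needed *in addition to* (3) and (4). Our route reuses (3) and adds only a bounded drift to the coupling behind (4). It needs no adjoint, iteration or approximation argument.

## 4 Theoretical analysis

### 4.1 Setting

Fix $\rho_0\in\mathcal P_2$, times $h_k>0$ and step sizes $\eta_k\in(0,1]$. The idealised OSIS iteration is
$$
\rho_{k+1}=[\rho_k,\,K^{h_k}\rho_k]_{\eta_k}.
$$
By Lemmas A.1 and A.2, all these measures lie in $\mathcal P_2$, so the iteration is well defined.

### 4.2 Main results

All proofs are given in §A.2.

**Strongly log-concave targets.** The main theorem has a one-step form and an iterated form.

**Theorem 4.1 (One-step contraction).** *If $\lambda>0$, then for every $k\ge0$,*
$$
\mathcal W_2(\rho_{k+1},\pi)\le\big((1-\eta_k)(1+e^{-\lambda h_k})+e^{-\lambda h_k}\big)\,\mathcal W_2(\rho_k,\pi),
$$
$$
H(\rho_{k+1})\le\big(1-\eta_k(1-e^{-2\lambda h_k})\big)\,H(\rho_k).
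$$

**Theorem 4.2 (Geometric convergence).** *If $\lambda>0$, then for every $N\ge1$,*
$$
H(\rho_N)\le\exp\Big(-\sum_{k<N}\eta_k(1-e^{-2\lambda h_k})\Big)H(\rho_0).
$$
*With $\bar h=\inf_kh_k$ and $\bar\eta=\inf_k\eta_k$, we also have*
$$
\mathcal W_2(\rho_N,\pi)\le\big((1-\bar\eta)(1+e^{-\lambda\bar h})+e^{-\lambda\bar h}\big)^N\,\mathcal W_2(\rho_0,\pi).
$$
*The base of this power is less than one exactly when $\bar\eta>2/(1+e^{\lambda\bar h})$.*

**Targets with a log-Sobolev inequality.** For $f=\mu/\pi$, let $\operatorname{FI}(\mu)=\int|\nabla f|^2/f\,\mathrm d\pi$, with the value $+\infty$ if $f$ has no weak gradient. We say that $\pi$ satisfies $\alpha$-LSI if $2\alpha H(\mu)\le\operatorname{FI}(\mu)$ for all $\mu$.

**Theorem 4.3 (Convergence under LSI).** *Suppose that $\nabla^2\mathcal E\succeq-\kappa I$ with $\kappa\ge0$, that $\pi$ satisfies $\alpha$-LSI with $\alpha>0$, and that $H(\rho_0)<\infty$. Put*
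$$
\theta_k=\eta_k\Big(1-\frac{\kappa h_k}2(1-\eta_k)\Big),\qquad C_k=1-\theta_k(1-e^{-2\alpha h_k}).
$$
*Then*
$$
H(\rho_{k+1})\le H(\rho_k)-\theta_k\big(H(\rho_k)-H(K^{h_k}\rho_k)\big). \tag{7}
$$
*If $\kappa h_k(1-\eta_k)\le2$, then $H(\rho_{k+1})\le C_kH(\rho_k)$. If this step condition holds for all $k<N$, then*
$$
\frac\alpha2\,\mathcal W_2^2(\rho_N,\pi)\le H(\rho_N)\le H(\rho_0)\prod_{k<N}C_k\le H(\rho_0)\,e^{-\sum_{k<N}(1-C_k)}. \tag{8}
$$
*In particular, both discrepancies decay geometrically for fixed $h,\eta$ with $\kappa h(1-\eta)<2$.*

Pauline et al. use the step condition in their proof of (8), although they leave it out of that statement. Remark A.4 shows that it cannot be dropped.

## 5 Conclusion

For strongly log-concave targets, the convergence of OSIS follows from one coupling and one convexity inequality. The inequality is used twice: on the geodesic to the target, where it gives the rate of the diffusion, and on the geodesic that the algorithm follows. Like the original analysis, ours concerns exact diffusion and exact transport. It does not address discretised kernels or finite batches.

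## A Extended theoretical analysis

### A.1 Standard tools

Theorems 4.1 and 4.2 use four textbook facts, none of which involves curvature or convergence.

**Brenier's theorem** (Villani, 2009, Chapter 9). For $\mu,\nu\in\mathcal P_2$, the optimal coupling is induced by a map. This map equals $\nabla\varphi$ $\mu$-almost everywhere, for a proper lower semicontinuous convex function $\varphi$.

**Area inequality** (Evans & Gariepy, 1992, Chapter 3). A Lipschitz map $A:\mathbb R^d\to\mathbb R^d$ is differentiable almost everywhere. For compact $C$ and Borel $g\ge0$, it satisfies $\int_{A(C)}g\le\int_C(g\circ A)\,|\det\nabla A|$.

**Girsanov's theorem** (Karatzas & Shreve, 1991, §3.5). Let $u$ be bounded and progressively measurable, and define
$$
\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=\exp\Big(-\frac1{\sqrt2}\int_0^hu_t\cdot\mathrm dB_t-\frac14\int_0^h|u_t|^2\,\mathrm dt\Big).
$$
Then $\mathbb Q$ is a probability measure under which $B_t+\frac1{\sqrt2}\int_0^tu_r\,\mathrm dr$ is a Brownian motion on $[0,h]$. The formula gives $\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)=\frac14\mathbb E_{\mathbb P}\int_0^h|u_t|^2\,\mathrm dt$.

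**Data processing and chain rule.** Applying the same map to two measures cannot increase their KL divergence. For kernels $P$ and $Q$, the joint laws satisfy
$$
\operatorname{KL}(\nu\otimes P\,\|\,\pi\otimes Q)=\operatorname{KL}(\nu\,\|\,\pi)+\int\operatorname{KL}\big(P(\cdot\mid y)\,\|\,Q(\cdot\mid y)\big)\,\nu(\mathrm dy).
$$

Theorem 4.3 also uses Pinsker's inequality, the weak lower semicontinuity of $\mathcal W_2$, and the following fact.

**Benamou–Brenier inequality** (Ambrosio et al., 2005, Theorem 8.3.1). Suppose that a weakly continuous curve in $\mathcal P_2$ solves $\partial_t\mu_t+\nabla\cdot(\mu_tw_t)=0$ in distributions, for a Borel field $w$. Then $\mathcal W_2^2(\mu_0,\mu_h)\le h\int_0^h\|w_t\|_{L^2(\mu_t)}^2\,\mathrm dt$.

### A.2 Proofs

**Lemma A.1 (Convexity).** *For $\mu,\nu\in\mathcal P_2$ and $s\in[0,1]$, the measure $\sigma=[\mu,\nu]_s$ lies in $\mathcal P_2$ and satisfies (3).*

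*Proof.* We may assume $0<s<1$. Let $X\sim\mu$, let $Y=\nabla\varphi(X)\sim\nu$ be its optimal image, and let $Z=(1-s)X+sY\sim\sigma$.

The point $Z$ is the gradient at $X$ of the strongly convex function $\frac{1-s}2|\cdot|^2+s\varphi$. The convex conjugate of this function has a $\frac1{1-s}$-Lipschitz gradient $A_0$ on $\mathbb R^d$, and $A_0(Z)=X$. Define the Lipschitz map $A_1$ by $(1-s)A_0+sA_1=\mathrm{Id}$, so that $A_1(Z)=Y$.

Almost everywhere, $\nabla A_0$ is symmetric with eigenvalues $a_i\in[0,\frac1{1-s}]$. Hence $\nabla A_1$ has eigenvalues $b_i\ge0$ with $(1-s)a_i+sb_i=1$. By the AM–GM inequality,
$$
(\det\nabla A_0)^{1-s}(\det\nabla A_1)^s\le1 .
$$

For compact $C$, the area inequality gives
$$
\sigma(C)\le\mathbb P\big(X\in A_0(C)\big)\le\int_C(\mu\circ A_0)\det\nabla A_0 .
$$
Thus $\sigma$ has a density, which is at most $(\mu\circ A_0)\det\nabla A_0$ almost everywhere. In the same way, it is at most $(\nu\circ A_1)\det\nabla A_1$. The weighted geometric mean of these bounds gives, almost surely,
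$$
\sigma(Z)\le\mu(X)^{1-s}\nu(Y)^s .
$$
On the other hand, $\nabla^2\mathcal E\succeq\lambda I$ gives
$$
\pi(Z)\ge\pi(X)^{1-s}\pi(Y)^s\,e^{\frac\lambda2s(1-s)|X-Y|^2}.
$$
Divide the first inequality by the second, take logarithms, and take expectations. ∎

**Lemma A.2 (Coupling).** *For $\mu,\nu\in\mathcal P_2$ and $h>0$, inequalities (4) and (5) hold, and $K^h\mu\in\mathcal P_2$.*

*Proof.* Fix $x,y\in\mathbb R^d$ and $b\ge0$. Let $X$ solve (1) from $x$. Let $Y$ start from $y$ and solve, with the same Brownian motion,
$$
\mathrm dY_t=\big(u_t-\nabla\mathcal E(Y_t)\big)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad u_t=be^{\lambda t}\frac{X_t-Y_t}{|X_t-Y_t|},
$$
until it meets $X$. From then on, set $Y=X$ and $u=0$.

Before the meeting, $X-Y$ solves an ordinary differential equation that is locally Lipschitz away from zero. The curvature bound gives
$$
\frac{\mathrm d}{\mathrm dt}\big(e^{\lambda t}|X_t-Y_t|\big)\le-be^{2\lambda t}.
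$$
Hence $Y$ is defined for all times, and
$$
e^{\lambda h}|X_h-Y_h|\le\big(|x-y|-b\tau_h\big)_+ .
$$
Taking $b=0$, with optimally coupled starting points, proves (4).

Now take $b=|x-y|/\tau_h$, so that $Y_h=X_h$ has law $K^h(\cdot\mid x)$. Under Girsanov's measure $\mathbb Q$, the process $Y$ solves (1), so $Y_h$ has law $K^h(\cdot\mid y)$. By data processing,
$$
\operatorname{KL}\big(K^h(\cdot\mid x)\,\|\,K^h(\cdot\mid y)\big)\le\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac{b^2\tau_h}4=\frac{|x-y|^2}{4\tau_h}.
$$

Let $S$ be the optimal map from $\nu$ to $\mu$. The joint laws $\nu(\mathrm dy)K^h(\mathrm dz\mid S(y))$ and $\pi(\mathrm dy)K^h(\mathrm dz\mid y)$ have second marginals $K^h\mu$ and $\pi$. Data processing and the chain rule give
$$
H(K^h\mu)\le H(\nu)+\int\frac{|S(y)-y|^2}{4\tau_h}\,\nu(\mathrm dy),
$$
which is (5). Finally, (4) and (5) with $\nu=\pi$ show that $K^h\mu$ has a finite second moment and a density. ∎

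**Proof of Theorem 4.1.** Write $\rho,h,\eta$ for $\rho_k,h_k,\eta_k$. The two lemmas establish (6). By (3) and (6),
$$
H(\rho_{k+1})\le(1-\eta)H(\rho)+\eta H(K^h\rho)\le(1-\eta+\eta e^{-2\lambda h})H(\rho).
$$
By (2) and two uses of the triangle inequality,
$$
\mathcal W_2(\rho_{k+1},\pi)\le(1-\eta)\big(\mathcal W_2(\rho,\pi)+\mathcal W_2(K^h\rho,\pi)\big)+\mathcal W_2(K^h\rho,\pi).
$$
Apply (4) with $\nu=\pi$. ∎

**Proof of Theorem 4.2.** Multiply the one-step bounds. For KL, use $1-a\le e^{-a}$. For $\mathcal W_2$, note that the one-step factor is nonincreasing in both $\eta_k$ and $h_k$. The threshold for $\bar\eta$ follows by rearranging. ∎

This completes the proof of the main theorem. For the extension to LSI, we apply (5) to the perturbations used by Jordan et al. (1998).

**Lemma A.3 (Consequences of LSI).** *Let $\pi$ be as in Theorem 4.3, and let $\mu\in\mathcal P_2$ have $H(\mu)<\infty$. For every $h>0$:*

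- *(a) $H(K^h\mu)\le e^{-2\alpha h}H(\mu)$;*
- *(b) $\mathcal W_2^2(\mu,K^h\mu)\le h\big(H(\mu)-H(K^h\mu)\big)$;*
- *(c) $\mathcal W_2^2(\mu,\pi)\le\frac2\alpha H(\mu)$.*

*Proof.* Put $\mu_t=K^t\mu$ and $F(t)=H(\mu_t)$. By data processing, $F$ is nonincreasing, so it is differentiable almost everywhere. Fix a point $t$ of differentiability and write $\|\cdot\|$ for the norm of $L^2(\mu_t)$. For a vector field $v\in C_c^1$, put
$$
\ell_t(v)=\int(\nabla\cdot v-\nabla\mathcal E\cdot v)\,\mathrm d\mu_t .
$$
For small $\varepsilon>0$, the map $\mathrm{Id}+2\varepsilon v$ is a diffeomorphism. The image $\nu$ of $\mu_t$ under it satisfies $\mathcal W_2(\mu_t,\nu)\le2\varepsilon\|v\|$ and
$$
H(\nu)-F(t)=\int\big[\mathcal E(x+2\varepsilon v)-\mathcal E(x)-\log\det(I+2\varepsilon\nabla v)\big]\,\mathrm d\mu_t=-2\varepsilon\ell_t(v)+O(\varepsilon^2).
$$
Apply (5) to $\mu_t$ and $\nu$ with time $\varepsilon$. Since $\tau_\varepsilon/\varepsilon\to1$, we get $F'(t)\le\|v\|^2-2\ell_t(v)$. Rescaling $v$ gives $\ell_t(v)^2\le-F'(t)\|v\|^2$. By the Riesz representation theorem, there is a field $w_t$ with
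$$
\ell_t(v)=\int v\cdot w_t\,\mathrm d\mu_t,\qquad\|w_t\|^2\le-F'(t). \tag{9}
$$
Testing against mollifiers gives a version of $w$ that is jointly measurable in $(t,x)$.

(a) With $f=\mu_t/\pi$, we have $\ell_t(v)=\int f\,\nabla\cdot(\pi v)\,\mathrm dx$. So (9) says that $\nabla f=-fw_t$ weakly. Therefore
$$
2\alpha F(t)\le\operatorname{FI}(\mu_t)=\|w_t\|^2\le-F'(t).
$$
Every nonincreasing function $G$ satisfies $G(h)-G(0)\le\int_0^hG'$. If $F(h)>0$, apply this to $G=\log F$. If $F(h)=0$, there is nothing to prove.

(b) For $\phi\in C_c^\infty$, Itô's formula gives $\frac{\mathrm d}{\mathrm dt}\int\phi\,\mathrm d\mu_t=\ell_t(\nabla\phi)$. By (9), this is the continuity equation with velocity $w$. The Benamou–Brenier inequality yields
$$
\mathcal W_2^2(\mu_0,\mu_h)\le-h\int_0^hF'\le h\big(F(0)-F(h)\big).
$$

(c) We bound the length of the flow, following Otto & Villani (2000) and Gigli & Ledoux (2013). Fix $\delta>0$ and put $a_j=\sqrt{F(j\delta)}$ and $r=e^{-\alpha\delta}$. By (a), $a_{j+1}\le ra_j$. By (b),
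$$
\mathcal W_2^2(\mu_{j\delta},\mu_{(j+1)\delta})\le\delta(a_j^2-a_{j+1}^2)\le\delta\,\frac{1+r}{1-r}\,(a_j-a_{j+1})^2 .
$$
Take square roots and sum over $j$. By (a) and Pinsker's inequality, $\mu_{j\delta}\to\pi$ weakly, so lower semicontinuity gives $\mathcal W_2^2(\mu,\pi)\le\delta\frac{1+r}{1-r}H(\mu)$. Let $\delta\to0$. ∎

**Proof of Theorem 4.3.** Inequality (3) with $\lambda=-\kappa$ gives
$$
H(\rho_{k+1})\le(1-\eta_k)H(\rho_k)+\eta_kH(K^{h_k}\rho_k)+\frac\kappa2\eta_k(1-\eta_k)\,\mathcal W_2^2(\rho_k,K^{h_k}\rho_k).
$$
By induction, every $H(\rho_k)$ is finite. Inserting Lemma A.3(b) gives (7). Under the step condition, $0\le\theta_k\le1$, so Lemma A.3(a) gives $H(\rho_{k+1})\le C_kH(\rho_k)$ with $0<C_k\le1$. Iterating and applying Lemma A.3(c) gives (8). If the step condition is strict, then $C_k<1$. ∎

**Remark A.4 (The step condition).** Take $d=1$, $\eta_0=\frac12$,
$$
\pi=\tfrac12\mathcal N(-m,1)+\tfrac12\mathcal N(m,1),\qquad\rho_0=\mathcal N(-m,1).
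$$
Then $H(\rho_0)\le\log2$ and $\mathcal E''\ge1-m^2$, and $\pi$ satisfies an LSI (Chen et al., 2021).

In one dimension, geodesics average quantile functions. For large $m$, the quantiles of $\sigma=[\rho_0,\pi]_{1/2}$ at levels in $[\frac58,\frac78]$ lie in $[-1,1]$. Since $\pi([-1,1])\to0$, we have $H(\sigma)\to\infty$ as $m\to\infty$.

For fixed $m$, the iterate $\rho_1$ converges to $\sigma$ in $\mathcal W_2$ as $h_0\to\infty$. By lower semicontinuity of $H$, some choice of $m$ and $h_0$ gives $H(\rho_1)>H(\rho_0)$. The LSI remains true when $\alpha$ is lowered, and $C_0\to1$ as $\alpha\to0$. Hence (8) can fail without the step condition.
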